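\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\overline{c}}
\newcommand{\lF}{\underline{F}}
\newcommand{\uF}{\overline{F}}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{A Short Proof of Sharp Bounds under \\ Relaxations of Unconfoundedness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the identification theorems of \citet{MPR2025}, which deliver sharp bounds on potential outcome distributions under marginal and joint $c$-dependence. We draw a uniform rank, let the treatment probability be a step function of that rank, and define the potential outcomes as quantile transforms of the rank or its reflection. A single calculation then shows that all four cdf bounds are compatible with the data, and joint $c$-dependence holds by construction. The argument covers every outcome distribution and every admissible pair of bound functions, with no separate treatment of atoms or boundary cases.
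\end{abstract}

\section{Introduction}

Researchers who doubt unconfoundedness often replace it with bounds on the probability of treatment given the potential outcomes. \citet{MPR2025}, henceforth MPR, study a general class of such assumptions, which contains the marginal sensitivity model of \citet{Tan2006}. Their central result is that four explicit bounds on the cdfs of the two potential outcomes are sharp, simultaneously for both outcomes and for all points of evaluation. The bounds are easy to derive, but the proof that they are attained is long. It uses nine auxiliary lemmas, one of which has eleven parts. This raises a question: Is that complexity a feature of the problem?

This paper shows that it is not. We prove all three theorems of MPR in full: attainment under marginal $c$-dependence with any copula, attainment under joint $c$-dependence, and the resulting sharp bounds on monotonic parameters. The simplification has two sources. First, the cdf bounds are inverses of two piecewise linear functions, and these functions describe the joint distribution of treatment and a uniform rank in a threshold selection model. Generating the outcomes from that rank therefore reproduces the data. Second, the treatment probability given the rank lies within the required bounds, and conditioning on the outcomes instead only averages it. So we never have to compute the treatment probability given the outcomes, which is the task that occupies most of the original proof.

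Sections \ref{sec:setup} and \ref{sec:relax} give the model and the assumptions. Section \ref{sec:results} states the theorems and explains the construction. Section \ref{sec:conclusion} concludes. The appendix contains complete proofs.

\subsection*{Related Literature}

The theorems are due to MPR, and our contribution is the proof. Even the distributions we construct are theirs. For joint $c$-dependence, MPR write down four comonotonic or countermonotonic cdfs and then recover the latent propensity scores. This requires bounding each score at a possible atom, verifying it on five regions of the plane, and using Radon--Nikodym derivatives to handle mixtures. They give a separate argument for marginal $c$-dependence. We generate the same distributions from a selection model, which makes these steps unnecessary.

Two ingredients come from earlier work. \citet{MP2018} prove sharpness for one continuously distributed variable by letting the treatment probability switch between its extreme values at a quantile of that variable. Our step function is theirs, applied to a latent rank that both outcomes share. \citet{DG2023} show that the bounds on the two mean potential outcomes are simultaneously attainable under the marginal sensitivity model. They use a binary confounder, and they pass from one extremal distribution to the other three by changing signs of outcomes. Our threshold and our reflection of the rank play these two roles. Their argument starts from the observed variables and from worst-case propensity scores that switch at a quantile of the observed outcome, where atoms need attention (see also \citealt{DGK2025}). We start from the rank and construct the outcomes last, so no such cutoff or inverse probability weight appears.

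More recently, \citet{QX2026} analyze the joint model with binary outcomes by dividing the population into two groups, treated with the lowest and the highest admissible probabilities. Our threshold makes the same division. \citet{Wang2026} shows that cdf bounds are attained as entire functions in a two-layer sensitivity model for transported quantile treatment effects.

\subsubsection*{Notation}

For a cdf $F$ and $u \in (0,1)$, write $F^{-1}(u) = \inf\{y : F(y) \geq u\}$. Beyond iterated expectations, we use two textbook facts. The first is that
\begin{equation}\label{eq:quantile}
F^{-1}(u) \leq y \iff u \leq F(y)
\end{equation}
for every cdf $F$ \citep[Lemma 21.1]{vdV2000}. The second is Sklar's theorem \citep[Theorem 2.3.3]{Nelsen2006}: every bivariate cdf with margins $F$ and $G$ equals $C(F(\cdot),G(\cdot))$ for some copula $C$, and conversely, for any copula $C$ and cdfs $F$ and $G$, this expression is a bivariate cdf with margins $F$ and $G$.

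\section{Setup}\label{sec:setup}

Let $X \in \{0,1\}$ be a treatment, $(Y_1,Y_0)$ real-valued potential outcomes, and $W$ a vector of covariates. The distribution of $(Y,X,W)$ is known, where $Y = XY_1 + (1-X)Y_0$. Given $W=w$, the data are summarized by
\[
p_{x|w} = \P(X=x \mid W=w) \quad \text{and} \quad m_x(y \mid w) = \P(Y \leq y, X=x \mid W=w)
\]
for $x \in \{0,1\}$. The distribution of $Y$ is unrestricted.

\begin{assumption}[Overlap]\label{assn:overlap}
The propensity score $p_{1|w}$ is bounded away from $0$ and $1$ on $\supp(W)$.
\end{assumption}

\section{Relaxations of Unconfoundedness}\label{sec:relax}

Fix known bound functions with
\begin{equation}\label{eq:c}
0 < \lc(w) \leq p_{1|w} \leq \uc(w) < 1 \quad \text{for all } w \in \supp(W).
\end{equation}
They may depend on the distribution of the observables. MPR consider the following two assumptions.

\begin{assumption}[Marginal $c$-dependence]\label{assn:marg}
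For each $w \in \supp(W)$ and $x \in \{0,1\}$, $\P(X=1 \mid Y_x, W=w) \in [\lc(w),\uc(w)]$ almost surely given $W=w$.
\end{assumption}

\begin{assumption}[Joint $c$-dependence]\label{assn:joint}
For each $w \in \supp(W)$, $\P(X=1 \mid Y_1,Y_0, W=w) \in [\lc(w),\uc(w)]$ almost surely given $W=w$.
\end{assumption}

Since $\P(X=1 \mid Y_x,W=w)$ is a conditional expectation of $\P(X=1 \mid Y_1,Y_0,W=w)$, joint $c$-dependence implies marginal $c$-dependence.

Both assumptions also bound the probability of $X=0$. To handle the two treatment values together, write the bounds on the probability of $X=x$ as $[\ell_x,h_x]$, where
\[
[\ell_1,h_1] = [\lc(w),\uc(w)] \quad \text{and} \quad [\ell_0,h_0] = [1-\uc(w),1-\lc(w)].
\]
By \eqref{eq:c}, $0 < \ell_x \leq p_{x|w} \leq h_x$.

\section{Identification Results}\label{sec:results}

\subsection{Bounds on Potential Outcome Distributions}

For $x \in \{0,1\}$, the bounds of MPR can be written as
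\begin{equation}\label{eq:bounds}
\begin{aligned}
\lF_x(y \mid w) &= \max\left\{ \frac{m_x(y \mid w)}{h_x},\; 1 - \frac{p_{x|w} - m_x(y \mid w)}{\ell_x} \right\}, \\
\uF_x(y \mid w) &= \min\left\{ \frac{m_x(y \mid w)}{\ell_x},\; 1 - \frac{p_{x|w} - m_x(y \mid w)}{h_x} \right\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:valid}
Suppose Assumption \ref{assn:overlap} and one of Assumptions \ref{assn:marg} and \ref{assn:joint} hold. Then, for all $x$, $y$, and $w$,
\[
\lF_x(y \mid w) \leq \P(Y_x \leq y \mid W=w) \leq \uF_x(y \mid w).
\]
\end{lemma}

To state sharpness, consider triples $(F_1,F_0,C)$, where $F_x = \{F_x(\cdot \mid w)\}_w$ is a family of cdfs and $C = \{C_{x,w}\}_{x,w}$ is a family of copulas. The next definition spells out the sets that MPR denote by $\mathcal{I}_0^{\text{marg}}$ and $\mathcal{I}_0^{\text{joint}}$.

\begin{definition}[Identified Set]\label{def:set}
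For $i \in \{\text{marg},\text{joint}\}$, the triple $(F_1,F_0,C)$ belongs to $\mathcal{I}_0^i$ if, for every $w \in \supp(W)$, there is a distribution $\tP$ for $(Y_1,Y_0,X)$ given $W=w$ such that, for all $x \in \{0,1\}$ and $y,y_1,y_0 \in \R$,
\begin{enumerate}
\item $\tP(Y_x \leq y) = F_x(y \mid w)$;
\item $\tP(X=x) = p_{x|w}$ and $\tP(Y_x \leq y, X=x) = m_x(y \mid w)$;
\item $\tP(Y_1 \leq y_1, Y_0 \leq y_0 \mid X=x) = C_{x,w}\big( \tP(Y_1 \leq y_1 \mid X=x), \tP(Y_0 \leq y_0 \mid X=x) \big)$;
\item $\tP$ satisfies marginal ($i = \text{marg}$) or joint ($i = \text{joint}$) $c$-dependence at $w$.
\end{enumerate}
\end{definition}

Condition 2 says that $\tP$ reproduces the data. For $\alpha \in [0,1]$, let
\[
F_x^\alpha = \alpha \lF_x + (1-\alpha) \uF_x.
\]
The following are Theorems 1 and 2 of MPR.

\begin{theorem}\label{thm:marg}
Suppose Assumptions \ref{assn:overlap} and \ref{assn:marg} hold. Then $(F_1^\varepsilon, F_0^\gamma, C) \in \mathcal{I}_0^{\text{marg}}$ for every $(\varepsilon,\gamma) \in [0,1]^2$ and every family of copulas $C$.
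\end{theorem}

\begin{theorem}\label{thm:joint}
Suppose Assumptions \ref{assn:overlap} and \ref{assn:joint} hold. Then for every $(\varepsilon,\gamma) \in [0,1]^2$ there is a family of copulas $C$ with $(F_1^\varepsilon, F_0^\gamma, C) \in \mathcal{I}_0^{\text{joint}}$.
\end{theorem}

One construction proves both theorems. Give each unit a uniform rank $V$. Treat units below a threshold with probability $\lc(w)$ and the rest with probability $\uc(w)$, choosing the threshold to match $p_{1|w}$. Then each of
\[
\uF_1^{-1}(V), \qquad \lF_1^{-1}(1-V), \qquad \uF_0^{-1}(1-V), \qquad \lF_0^{-1}(V)
\]
has the desired cdf, and each turns out to have the observed distribution in its own treatment group. Two coin flips select one of the first two variables as $Y_1$ and one of the last two as $Y_0$. This gives Theorem \ref{thm:joint}. Theorem \ref{thm:marg} follows because marginal $c$-dependence is unaffected by the copula.

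Atoms cause no difficulty here. An atom of an outcome is an interval of ranks. If that interval straddles the threshold, the treatment probability at the atom is an average of $\lc(w)$ and $\uc(w)$, and we do not need its value.

\subsection{Bounds on Monotonic Functionals}

Write $F_x \succeq G_x$ if $F_x(y \mid w) \leq G_x(y \mid w)$ for all $(y,w)$. Let $\theta(F_1,F_0)$ be a real-valued parameter, which may also depend on the distribution of the observables. Call it increasing in $F_1$ and decreasing in $F_0$ if $F_1 \succeq G_1$ and $G_0 \succeq F_0$ imply $\theta(F_1,F_0) \geq \theta(G_1,G_0)$. Average and quantile treatment effects are examples. The identified set for $\theta$ is
\[
\mathcal{I}_\theta^i = \{\theta(F_1,F_0) : (F_1,F_0,C) \in \mathcal{I}_0^i \text{ for some } C\}.
\]
The next result is Theorem 3 of MPR.

\begin{theorem}\label{thm:mono}
Suppose Assumption \ref{assn:overlap} and one of Assumptions \ref{assn:marg} and \ref{assn:joint} hold. Let $\theta$ be increasing in $F_1$ and decreasing in $F_0$. For $i \in \{\text{marg},\text{joint}\}$, the convex hull of $\mathcal{I}_\theta^i$ is
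\begin{equation}\label{eq:interval}
\big[ \inf \mathcal{I}_\theta^i, \; \sup \mathcal{I}_\theta^i \big] = \big[ \theta(\uF_1,\lF_0), \; \theta(\lF_1,\uF_0) \big].
\end{equation}
If $(\varepsilon,\gamma) \mapsto \theta(F_1^\varepsilon,F_0^\gamma)$ is continuous on $[0,1]^2$, then $\mathcal{I}_\theta^i$ equals this interval.
\end{theorem}

Parameters that are monotonic in the same direction in both arguments are handled in the same way, using the pairs $(\uF_1,\uF_0)$ and $(\lF_1,\lF_0)$.

\section{Conclusion}\label{sec:conclusion}

In this paper we derived the sharpness theorems of MPR from one threshold selection model. The construction uses nothing about the bound functions beyond \eqref{eq:c}, and it works one covariate value at a time. Hence Theorems \ref{thm:marg} and \ref{thm:joint} also hold without a uniform overlap bound, and with weights $(\varepsilon,\gamma)$ that vary with $w$.

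\begin{thebibliography}{9}

\bibitem[Dorn and Guo(2023)]{DG2023}
\textsc{Dorn, J. and K. Guo} (2023): ``Sharp sensitivity analysis for inverse propensity weighting via quantile balancing,'' \emph{Journal of the American Statistical Association}, 118, 2645--2657.

\bibitem[Dorn et~al.(2025)]{DGK2025}
\textsc{Dorn, J., K. Guo, and N. Kallus} (2025): ``Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding,'' \emph{Journal of the American Statistical Association}, 120, 331--342.

\bibitem[Masten and Poirier(2018)]{MP2018}
\textsc{Masten, M. A. and A. Poirier} (2018): ``Identification of treatment effects under conditional partial independence,'' \emph{Econometrica}, 86, 317--351.

\bibitem[Masten, Poirier, and Ren(2025)]{MPR2025}
\textsc{Masten, M. A., A. Poirier, and M. Ren} (2025): ``A general approach to relaxing unconfoundedness,'' arXiv:2501.15400.

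\bibitem[Nelsen(2006)]{Nelsen2006}
\textsc{Nelsen, R. B.} (2006): \emph{An Introduction to Copulas}, Springer, second ed.

\bibitem[Qi and Xiong(2026)]{QX2026}
\textsc{Qi, Y. and X. Xiong} (2026): ``The missing corner: When sharp causal bounds fail to compose,'' arXiv:2610.08197.

\bibitem[Tan(2006)]{Tan2006}
\textsc{Tan, Z.} (2006): ``A distributional approach for causal inference using propensity scores,'' \emph{Journal of the American Statistical Association}, 101, 1619--1637.

\bibitem[van der Vaart(2000)]{vdV2000}
\textsc{van der Vaart, A. W.} (2000): \emph{Asymptotic Statistics}, Cambridge University Press.

\bibitem[Wang(2026)]{Wang2026}
\textsc{Wang, P.} (2026): ``Nested sensitivity envelopes for transported quantile treatment effects,'' arXiv:2605.09264.

\end{thebibliography}

\appendix

\section{The Bounds as Inverse Functions}

Throughout the appendix we fix $w \in \supp(W)$, condition on $W=w$, and drop $w$ from the notation.\footnote{The construction below is measurable in $w$ whenever its inputs are (the bound functions and, in Theorem \ref{thm:marg}, the copulas). Indeed, $t$ can be taken to be $(\uc-p_1)/(\uc-\lc)$, with $0/0=0$, and conditional quantile functions are jointly measurable by \eqref{eq:quantile}. The conditional distributions can then be integrated against the distribution of $W$.} For $u \in [0,1]$, define
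\begin{align*}
L_x(u) &= \max\{\ell_x u, \; p_x - h_x(1-u)\}, \\
H_x(u) &= \min\{h_x u, \; p_x - \ell_x(1-u)\} = p_x - L_x(1-u).
\end{align*}
Since $0 < \ell_x \leq p_x \leq h_x$, both are continuous, strictly increasing maps of $[0,1]$ onto $[0,p_x]$. The inverse of a maximum of increasing affine functions is the minimum of their inverses, and vice versa. So \eqref{eq:bounds} says exactly that
\begin{equation}\label{eq:inverse}
\uF_x(y) = L_x^{-1}(m_x(y)) \quad \text{and} \quad \lF_x(y) = H_x^{-1}(m_x(y)).
\end{equation}
In particular, $\uF_x$ and $\lF_x$ are cdfs, because $m_x/p_x$ is one.

\section{Proofs for Section \ref{sec:results}}

\begin{proof}[Proof of Lemma \ref{lem:valid}]
Let $u = \P(Y_x \leq y)$ and $\pi = \P(X=x \mid Y_x)$. Under either assumption, $\pi \in [\ell_x,h_x]$ almost surely. Hence
\begin{align*}
m_x(y) &= \E[\pi \one(Y_x \leq y)] \in [\ell_x u, \; h_x u], \\
p_x - m_x(y) &= \E[\pi \one(Y_x > y)] \in [\ell_x(1-u), \; h_x(1-u)].
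\end{align*}
Thus $L_x(u) \leq m_x(y) \leq H_x(u)$, and \eqref{eq:inverse} gives $\lF_x(y) \leq u \leq \uF_x(y)$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:marg} and \ref{thm:joint}}

\begin{lemma}\label{lem:construct}
Let \eqref{eq:c} hold and let $(\varepsilon,\gamma) \in [0,1]^2$. There is a distribution $\tP$ for $(Y_1,Y_0,X)$ that satisfies joint $c$-dependence and Conditions 1 and 2 of Definition \ref{def:set} with $(F_1,F_0) = (F_1^\varepsilon,F_0^\gamma)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:construct}]
\textbf{Constructing the treatment:} By \eqref{eq:c}, there is $t \in [0,1]$ with $t\lc + (1-t)\uc = p_1$. Under $\tP$, let $V$ be uniform on $(0,1)$ and let $X \in \{0,1\}$ satisfy
\[
\tP(X=1 \mid V) = e(V), \quad \text{where } e(v) = \lc \, \one(v \leq t) + \uc \, \one(v > t).
\]
Then $\tP(X=x) = p_x$. Put $(U_1,t_1) = (V,t)$ and $(U_0,t_0) = (1-V,1-t)$. For both values of $x$, $U_x$ is uniform, and $\tP(X=x \mid U_x)$ equals $\ell_x$ when $U_x < t_x$ and $h_x$ when $U_x > t_x$. Therefore $\tP(U_x \leq u, X=x)$ equals $\ell_x u$ for $u \leq t_x$ and $p_x - h_x(1-u)$ for $u \geq t_x$. These two lines meet at $t_x$ and the second is at least as steep as the first, so the probability is their maximum. Hence, for all $u \in [0,1]$,
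\begin{equation}\label{eq:key}
\begin{aligned}
\tP(U_x \leq u, X=x) &= L_x(u), \\
\tP(1-U_x \leq u, X=x) &= p_x - L_x(1-u) = H_x(u).
\end{aligned}
\end{equation}

\medskip
\noindent\textbf{Constructing the outcomes:} Let $B_1$ and $B_0$ be Bernoulli variables with means $\alpha_1 = \varepsilon$ and $\alpha_0 = \gamma$, independent of each other and of $(V,X)$. Define
\[
Y_x = \begin{cases}
\lF_x^{-1}(1-U_x) & \text{if } B_x = 1, \\
\uF_x^{-1}(U_x) & \text{if } B_x = 0.
\end{cases}
\]
By \eqref{eq:quantile},
\begin{equation}\label{eq:event}
\{Y_x \leq y\} = \{B_x = 1, \; 1-U_x \leq \lF_x(y)\} \cup \{B_x = 0, \; U_x \leq \uF_x(y)\}.
\end{equation}

\medskip
\noindent\textbf{Verifying Condition 1:} Since $U_x$ and $1-U_x$ are uniform, \eqref{eq:event} gives
\[
\tP(Y_x \leq y) = \alpha_x \lF_x(y) + (1-\alpha_x) \uF_x(y).
\]

\medskip
\noindent\textbf{Verifying Condition 2:} We already have $\tP(X=x) = p_x$. By \eqref{eq:event}, \eqref{eq:key}, and then \eqref{eq:inverse},
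\[
\tP(Y_x \leq y, X=x) = \alpha_x H_x(\lF_x(y)) + (1-\alpha_x) L_x(\uF_x(y)) = m_x(y).
\]

\medskip
\noindent\textbf{Verifying joint $c$-dependence:} The pair $(Y_1,Y_0)$ is a function of $(V,B_1,B_0)$, and $\tP(X=1 \mid V,B_1,B_0) = e(V)$. By iterated expectations,
\[
\tP(X=1 \mid Y_1,Y_0) = \widetilde{\E}[e(V) \mid Y_1,Y_0] \in [\lc,\uc] \quad \text{almost surely.} \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:marg}]
Take $\tP$ from Lemma \ref{lem:construct}. Keep the distribution of $X$, and replace the cdf of $(Y_1,Y_0)$ given $X=x$ by
\[
C_{x,w}\big( \tP(Y_1 \leq y_1 \mid X=x), \; \tP(Y_0 \leq y_0 \mid X=x) \big).
\]
By Sklar's theorem this is a cdf with the same margins as before. So the new distribution satisfies Condition 3, and the distributions of $(Y_1,X)$ and of $(Y_0,X)$ are unchanged. Condition 1, Condition 2, and marginal $c$-dependence involve only these two distributions. They hold under $\tP$, so they still hold.
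\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
Take $\tP$ from Lemma \ref{lem:construct}, which gives Conditions 1, 2, and 4. For Condition 3, let $C_{x,w}$ be a copula of $(Y_1,Y_0)$ given $X=x$ under $\tP$. One exists by Sklar's theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mono}}

\begin{proof}
Lemma \ref{lem:valid} applies to every distribution satisfying Conditions 2 and 4. So every $(F_1,F_0,C) \in \mathcal{I}_0^i$ has $\lF_x \succeq F_x \succeq \uF_x$, and monotonicity places $\mathcal{I}_\theta^i$ inside the right-hand side of \eqref{eq:interval}. By Theorems \ref{thm:marg} and \ref{thm:joint}, whose proofs use only \eqref{eq:c}, $\mathcal{I}_\theta^i$ contains $\theta(F_1^\varepsilon,F_0^\gamma)$ for all $(\varepsilon,\gamma) \in [0,1]^2$. The choices $(0,1)$ and $(1,0)$ give the two endpoints, which proves the first claim. Under continuity, the intermediate value theorem gives every point between them.
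\end{proof}

\end{document}
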